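# Robust Maximization of Non-Submodular Objectives without Superadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ items so that a monotone set function stays large after an adversary deletes $\tau$ of them. For $\tau=ck$, Bogunovic, Zhao and Cevher gave an approximation factor that needs four parameters to be bounded: the submodularity ratio $\gamma$, the bipartite subadditivity ratio $\theta$, the superadditivity ratio $\check\nu$ and the inverse curvature $\check\alpha$. We show that inverse curvature alone suffices. With $\rho=1-\check\alpha$ and $q=\max\{\rho-c,\rho^2(1-c)\}$, a deterministic algorithm achieves $q/(1+q)$ for every $\tau<k$, while polynomially many queries cannot beat $q/(1-c)$. We then drop the inverse curvature and assume only $\gamma<1$ and $\theta$. For $\tau=k^a$, the optimal deterministic factor is a step function of $a$, which we determine exactly between its jumps. For $\tau=ck$, these two parameters admit no constant factor, even with randomization.

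## 1 Introduction

Many selection tasks in machine learning ask for a small subset of a ground set $V$, $|V|=n$, on which a monotone function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ is large. Selected features may go missing and selected experiments may fail. This leads to the problem

$$\mathrm{OPT}=\max_{S\subseteq V,\,|S|\le k}\mathrm{val}(S),\qquad \mathrm{val}(S)=\min_{E\subseteq S,\,|E|\le\tau}f(S\setminus E).\tag{1}$$

The objectives in such tasks are often not submodular. We ask which weaker properties make Problem (1) approximable.

**Background and related work.** Without deletions, Greedy achieves $1-e^{-\gamma}$ [7], which is optimal with polynomially many queries [8]. Problem (1) originates in [2]. For submodular $f$, a factor $0.387$ was proved for $\tau=o(\sqrt k)$ in [3] and for $\tau=o(k/\log^3k)$ in [4]. Curvature-dependent bounds for all $\tau$ appear in [5].

The closest work is that of Bogunovic, Zhao and Cevher [1]. In the *linear regime* $\tau=\lceil ck\rceil$, their Theorem 1 gives the asymptotic factor

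$$\frac{\theta PG}{1+PG},\qquad P=\frac{(\beta-1)\check\nu(1-\check\alpha)}{1+(\beta-1)\check\nu(1-\check\alpha)},\qquad G=1-e^{-\gamma\frac{1-\beta c}{1-c}},\tag{2}$$

where $1<\beta<1/c$. Tzoumas, Jadbabaie and Pappas [6] later obtained $(1-c_f)^3$ in terms of the total curvature $c_f$, which satisfies $1-c_f\le\check\nu$. Both factors vanish with $\check\nu$. This is a severe restriction: even $f(X)=\sqrt{|X|}$ has $\check\nu=n^{-1/2}$.

For matroid constraints, Feldman and Ward [9] recently showed that Greedy has no constant factor for any $\gamma<1$. We find a similar discontinuity for Problem (1), and it applies to all polynomial-query algorithms.

**Main contributions:**

- We give an algorithm, Scheduled-Greedy, whose guarantee needs neither $\check\nu$ nor separate bounds on $\gamma$ and $\theta$. With suitable inputs it also strictly improves every positive value of (2) (Theorem 1).
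- We show that its dependence on the inverse curvature is optimal, up to a factor depending only on $c$ (Theorem 2).
- With only $\gamma$ and $\theta$ bounded, we find the exact deterministic approximation threshold for $\tau=k^a$ whenever $1/(1-a)$ is not an integer. Randomization gains at most a factor $1/(1-e^{-\gamma})$ (Theorem 3).
- We deduce that $\check\nu$ and $\check\alpha$ cannot both be dropped in the linear regime (Corollary 1).

## 2 Preliminaries

Throughout, $1\le\tau<k\le n$, $m=k-\tau$ and $c=\tau/k$. We write $f(Y|X)=f(X\cup Y)-f(X)$ and omit braces around singletons. Algorithms access $f$ through value queries. An algorithm is *polynomial-query* if it makes $n^{O(1)}$ of them.

**Set function ratios.** We use the parameters of [1], with $\rho=1-\check\alpha$. Each is defined by an inequality, and our guarantees hold for any constant in $(0,1]$ that satisfies it.

| Parameter | Inequality |
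|---|---|
| submodularity ratio $\gamma$ | $\sum_{e\in Y}f(e\mid X)\ge\gamma f(Y\mid X)$ for disjoint $X,Y$ |
| inverse curvature $1-\rho$ | $f(e\mid X)\ge\rho f(e\mid Y)$ for $X\subseteq Y$, $e\notin Y$ |
| bipartite subadditivity ratio $\theta$ | $f(X)+f(Y)\ge\theta f(X\cup Y)$ for disjoint $X,Y$ |
| superadditivity ratio $\check\nu$ | $f(X)\ge\check\nu\sum_{e\in X}f(e)$ |

By telescoping, one may always take $\gamma,\theta\ge\rho$.

**Benchmark.** For $|E|\le\tau$, let $O_E$ maximize $f$ among subsets of $V\setminus E$ of size at most $m$. Then $f(O_E)\ge\mathrm{OPT}$ [3], because any feasible set can be reduced to such a subset by at most $\tau$ deletions. As in [1], our guarantees are relative to $f(O_E)$. Our hardness results hold even relative to $\mathrm{OPT}$.

**Greedy guarantee.** Greedy starts from $X_0=\emptyset$ and obtains $X_{i+1}$ by adding an item of largest marginal value to $X_i$. We need the following form of the bound in [7].

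**Lemma 1.** *If $Z$ lies in the ground set given to Greedy, $z>0$ and $|Z|\le z$, then*
$$f(X_{i+l})\ge(1-e^{-\gamma l/z})f(Z)+e^{-\gamma l/z}f(X_i).$$

*Proof.* This is clear if $f(X_{i+l})\ge f(Z)$. Otherwise, each step $j$ gains at least $\gamma(f(Z)-f(X_j))/z$. It therefore multiplies the positive gap $f(Z)-f(X_j)$ by at most $e^{-\gamma/z}$. ∎

## 3 Algorithms and their Guarantees

Alongside its solution $S$, Algorithm 1 keeps a list of weighted subsets $(A,w)$ of $S$. It scores an item by
$$\Delta(e)=\sum_{(A,w)}w\,f(e|A).$$
The item chosen in round $t$ is made to contribute exactly a prescribed amount $\ell_t$ to the list. If its score is too large, it enters only some of the subsets. If all scores are too small, a new empty set raises them.

> **Algorithm 1: Scheduled-Greedy**
>
> **Input:** $k$, an integer $0\le b<k$, and a schedule $\ell_1,\dots,\ell_{k-b}\in(0,1]$.
>
> 1. Discard all items with $f(e)=0$. If at most $k$ remain, return them.
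> 2. Let $S_0$ consist of $b$ items of largest $f(e)$. Set $S=S_0$ and start with an empty list.
> 3. For $t=1,\dots,k-b$:
>    - (a) If $\Delta(e)<\ell_t$ for all $e\notin S$, append $(\emptyset,w)$ with $w=\min_{e\notin S}(\ell_t-\Delta(e))/f(e)$.
>    - (b) Choose $e_t\notin S$ with $\Delta(e_t)\ge\ell_t$ and add it to $S$.
>    - (c) Scan the list, replacing $(A,w)$ by $(A\cup e_t,w)$, until the gains $w f(e_t|A)$ total exactly $\ell_t$. If the last replacement would overshoot, split that entry's weight between two copies and replace only one.
> 4. Return $S$.

Each round creates at most two entries, so the algorithm makes $O(nk^2)$ queries. The main case is $b=0$. The optional set $S_0$ is the oblivious phase of [1, 5].

Keeping each item's expected contribution small is an idea from deletion-robust summaries [10]. Maintaining an explicit distribution of small support is an idea from [11].

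### 3.1 Approximation guarantee

Assume $\rho>0$. Discarded items then have zero marginal value everywhere and can be ignored. In particular, a set returned in Step 1 satisfies $f(S\setminus E)\ge f(O_E)$. We therefore suppose that the loop runs.

Fix $E\subseteq S$ with $|E|\le\tau$. Put $R=S\setminus E$, $v=f(R)$, $O=O_E$ and $W=\sum_t\ell_t$.

**Intermediate results.** The final list defines a random subset of $S$ on which the whole analysis rests.

**Lemma 2.** *There are $\lambda>0$, a round $s$ and a random set $A\subseteq S\setminus S_0$ such that, with $A_t=A\cap\{e_1,\dots,e_t\}$,*
$$\mathbb E[f(A_t)-f(A_{t-1})]=\lambda\ell_t\ \text{ for all }t,\qquad \mathbb E f(e|A_{s-1})\le\lambda\ell_s\ \text{ for all }e\notin S.$$

*Proof.* Let $1/\lambda$ be the final total weight, and draw $A$ from the final list in proportion to weight. Splitting preserves weight, and rounds after $t$ insert only later items. Entries appended after round $t$, and their descendants, have $A_t=\emptyset$. The first identity is thus Step 3(c).

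Let $s$ be the last round in which Step 3(a) appends an entry; round 1 always does. Just after this append, the total weight is $1/\lambda$, and the normalized list is the distribution of $A_{s-1}$. The choice of $w$ gives $\Delta(e)\le\ell_s$ for every item that is unselected at that time. ∎

**Lemma 3.** *We have*
$$v\ge\lambda\max\{\rho(W-\tau),\;W-\tau/\rho\},\tag{3}$$
$$f(O)\le v+\lambda k/\rho,\tag{4}$$
$$\theta f(O)\le v+\lambda\Big(\sum_{t<s}\ell_t+\frac{m\ell_s}{\gamma}\Big).\tag{5}$$
*If $b\ge\tau$, then also $v\ge P_b\lambda W$, where $P_b=b\check\nu\rho/(\tau+b\check\nu\rho)$.*

*Proof.* Let $d_t=f(A_t)-f(A_{t-1})$, so that $\mathbb E d_t=\lambda\ell_t\le\lambda$. Building $A\setminus E$ in order of index gives
$$v\ge f(A\setminus E)\ge\rho\sum_{t:\,e_t\notin E}d_t.$$
Taking expectations proves the first bound in (3).

Next, add the items of $A\cap E$ to $R$ in order of index. When $e_t$ is added, the current set contains $A_{t-1}$, so the gain is at most $d_t/\rho$. Hence
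$$\lambda W=\mathbb Ef(A)\le\mathbb Ef(R\cup A)\le v+\lambda\tau/\rho,\tag{6}$$
which is the second bound in (3).

Since $O\cap S\subseteq R$,
$$f(O)\le f(R\cup A)+\frac1\rho\sum_{e\in O\setminus S}f(e|A_{s-1}).$$
By (6) and Lemma 2, the expectation of the right side is at most $v+\lambda(\tau+m)/\rho$. This is (4). Similarly,
$$\theta f(O)\le v+f(O\setminus S)\le v+f(A_{s-1})+\frac1\gamma\sum_{e\in O\setminus S}f(e|A_{s-1}),$$
and taking expectations gives (5).

Finally, let $b\ge\tau$, $j=|E\cap S_0|$ and $\sigma=\min_{e\in S_0}f(e)$. Then $v\ge\check\nu(b-j)\sigma$. The set $A\cap E$ has at most $\tau-j\le\frac\tau b(b-j)$ items, and each of them has all marginal values at most $\sigma/\rho$. Thus $\lambda W\le\mathbb Ef(R\cup A)\le v+\tau v/(b\check\nu\rho)$. ∎

**Main result.** Set
$$q=\max\{\rho-c,\ \rho^2(1-c)\},\qquad G_b=1-e^{-\gamma(k-b)/m}.$$

**Theorem 1.** *Let $f$ be normalized and monotone, with inverse curvature at most $1-\rho<1$. For all $1\le\tau<k$, the output $S$ of Scheduled-Greedy satisfies the following for every $E\subseteq S$ with $|E|\le\tau$.*

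*(a) With $b=0$ and $\ell_t=1$,*
$$\boxed{\,f(S\setminus E)\ge\frac{q}{1+q}\,f(O_E).\,}$$

*(b) We also have $f(S\setminus E)\ge\frac{\theta Q}{1+Q}f(O_E)$ in each of these cases:*

1. *$b=0$, $\ell_t=1$ and $Q=\dfrac{\gamma q}{\rho(\gamma+1-c)}$;*
2. *$b=0$, $\ell_t=e^{-\gamma(t-1)/m}$ and $Q=\max\Big\{0,\,G_0-\dfrac{\gamma\tau}{\rho m}\Big\}$;*
3. *$\tau\le b<k$, $\ell_t=e^{-\gamma(t-1)/m}$ and $Q=P_bG_b$.*

*Proof.* For the constant schedule, $W=k$ and (3) reads $v\ge\lambda kq/\rho$. Substituting in (4) proves (a). The bracket in (5) is at most $k+m/\gamma$, so $\theta f(O)\le v(1+1/Q)$ in case 1.

For the geometric schedule, let $U=1/(1-e^{-\gamma/m})\ge m/\gamma$. Then $W=UG_b$ and $\sum_{t<s}\ell_t=U(1-\ell_s)$. So (5) gives $\theta f(O)\le v+\lambda U$. It remains to note that $v\ge Q\lambda U$. This follows from (3) in case 2, and from the last claim of Lemma 3 in case 3. ∎

**Interpretation.** Part (a) is a constant-factor guarantee for every $c<1$ under just one of the four hypotheses behind (2). The algorithm does not need to know $\rho$.

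For comparison, the quantities in (2) satisfy
$$PG\le\check\nu\rho\gamma\,\frac{(\beta-1)(1-\beta c)}{1-c}\le\check\nu\rho\gamma\,\frac{1-c}{4c},$$
whereas case 1 has $Q\ge\rho\gamma(1-c)/(2-c)$. The constant schedule therefore beats (2) whenever $\check\nu\le2c$, and by an unbounded factor as $\check\nu\to0$.

Case 2 gives $\theta\frac{1-e^{-\gamma}}{2-e^{-\gamma}}-o(1)$ for fixed $\rho$ and all $\tau=o(k)$. This is the constant of [1, Remark 2], now free of any assumption on $\check\nu$.

Case 3 is a smaller refinement that covers the remaining parameter values. Taking $b=\lceil\beta\tau\rceil$ yields (2) asymptotically, with $\beta-1$ replaced by $\beta$ in $P$.

The expression for $q$ changes form at $c=\rho/(1+\rho)$. The next theorem shows that this transition is a feature of the problem itself.

**Theorem 2.** *Fix $\rho,c\in(0,1)$ and let $\tau=\lceil ck\rceil$, $k\to\infty$. For every randomized polynomial-query algorithm, there are instances of inverse curvature at most $1-\rho$ on which*
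$$\mathbb E\,\mathrm{val}(S)\le\Big(\frac q{1-c}+o(1)\Big)\mathrm{OPT}.$$

The bounds of Theorems 1(a) and 2 differ by the factor $(1+q)/(1-c)\le(2-c)/(1-c)$. This is at most $3$ for $c\le1/2$, and $(1+q)/(1-c)$ tends to $1$ as $\rho,c\to0$.

### 3.2 Guarantees without inverse curvature

We now assume only $\gamma$ and $\theta$. Define
$$u_1=1,\qquad u_{j+1}=\frac{1+u_j}{\theta},\qquad r_d=\Big(u_d+\frac{u_{d+1}-u_d}{1-e^{-\gamma}}\Big)^{-1}.$$

**Theorem 3.** *Fix $\gamma\in(0,1)$, $\theta\in(0,1]$, an integer $d\ge2$, and $a$ with $1-\frac1{d-1}<a<1-\frac1d$. Let $\tau=k^{a+o(1)}$, $k\to\infty$. Consider normalized monotone functions with submodularity ratio at least $\gamma$ and bipartite subadditivity ratio at least $\theta$.*

*(a) A deterministic algorithm with $O(nk)$ queries achieves $f(S\setminus E)\ge(r_d-o(1))f(O_E)$ for all $E\subseteq S$ with $|E|\le\tau$.*

*(b) No deterministic polynomial-query algorithm guarantees $\mathrm{val}(S)\ge r\,\mathrm{OPT}$ for a constant $r>r_d$.*

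*(c) No randomized polynomial-query algorithm guarantees $\mathbb E\,\mathrm{val}(S)\ge r\,\mathrm{OPT}$ for a constant $r>1/u_{d+1}$.*

Note that $r_d\ge(1-e^{-\gamma})/u_{d+1}$. For subadditive functions ($\theta=1$), the deterministic threshold is $r_d=\big(d+\frac1{1-e^{-\gamma}}\big)^{-1}$.

The algorithm in (a) is the bucket scheme of [3, 4] with different bucket sizes. Most of the work lies in (b) and (c), which are proved in Appendix C.

*Proof of (a).* Let $\xi=\lceil k^{1/d}\rceil$ and $\eta=\sqrt{\tau\xi/k}=o(1)$. For $j=1,\dots,d-1$ in turn, build $\lceil\eta k/\xi^j\rceil$ buckets of size $\xi^j$. Each bucket is a fresh run of Greedy on the items not yet selected. These buckets use $o(k)$ items in total. Spend the remaining budget on one more fresh run $B_d$, and let $S$ be the union of all buckets.

Fix $E$, and let $v=f(S\setminus E)$ and $O=O_E$. For $j<d$, let $B_j$ be a bucket of size $\xi^j$ with the fewest deletions. Then
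$$|E\cap B_j|\le\eta\,\xi^{j-1}\qquad(1\le j\le d).$$
For $j<d$ this follows by averaging, and for $j=d$ from $\tau=\eta^2k/\xi$. In particular, $B_1$ is intact for large $k$, so $f(B_1)\le v$.

The items of $B_{j+1}$ were available when $B_j$ was built. Lemma 1 and the definition of $\theta$ give
$$(1-e^{-\gamma/\eta})f(E\cap B_{j+1})\le f(B_j),\qquad \theta f(B_{j+1})\le v+f(E\cap B_{j+1}).$$
By induction, $f(B_j)\le(u_j+o(1))v$. Hence $y:=f(E\cap B_d)\le(u_{d-1}+o(1))v$.

By Lemma 1, the first $\xi^{d-1}$ items of $B_d$ have value at least $(1-o(1))y$. Apply that lemma to the remaining $k-o(k)$ steps, with $Z=O\setminus S$ and $z=k$:
$$\frac{v+y}\theta\ge f(B_d)\ge(1-e^{-\gamma}-o(1))f(O\setminus S)+(e^{-\gamma}-o(1))y.$$
Since $1/\theta>e^{-\gamma}$, we may substitute the upper bound on $y$ to obtain
$$f(O\setminus S)\le\Big(u_{d-1}+\frac{u_d-u_{d-1}}{1-e^{-\gamma}}+o(1)\Big)v.$$
Now $\theta f(O)\le v+f(O\setminus S)$ gives $f(O)\le(1/r_d+o(1))v$. ∎

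**Corollary 1.** *Fix $\gamma,c\in(0,1)$ and let $\tau=\lceil ck\rceil$. No randomized polynomial-query algorithm achieves a positive constant factor for all normalized monotone functions with submodularity ratio at least $\gamma$ and $\theta=1$.*

## 4 Applications

When one selection serves several tasks, the reward from each task often saturates. This gives objectives of the form $f=\sum_i\chi_i\circ f_i$, where each $\chi_i$ is concave and nondecreasing with $\chi_i(0)=0$. Saturation can destroy superadditivity: $\min\{|X|,k\}$ has $\check\nu=k/n$. It preserves the other parameters.

**Proposition 1.** *If all $f_i$ satisfy the inequality defining $\gamma$, $\theta$ or $\rho$, then $f$ satisfies it with the same constant.*

*Proof.* All three inequalities are preserved by sums, so consider one term. For $u\ge0$, let $\chi^u(z)=\chi(u+z)-\chi(u)$. This function is nondecreasing and subadditive in $z$, and nonincreasing in $u$. It also satisfies $\chi^u(tz)\ge t\chi^u(z)$ for $t\in[0,1]$. Thus $\sum_jz_j\ge tz$ implies $\sum_j\chi^u(z_j)\ge t\chi^{u'}(z)$ for $u'\ge u$. Each of the three inequalities has this form. ∎

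Theorem 1(a) therefore applies to saturated objectives with no loss. For support selection with a smooth, strongly concave function on a Euclidean space, $\gamma$ and $\theta$ are at least the reciprocal of the condition number [15, 16]. So Theorem 3(a) covers saturated multi-task support selection.

## 5 Conclusion

Bounded inverse curvature suffices for a constant factor at every fixed deletion fraction. With only $\gamma$ and $\theta$ bounded, the optimal deterministic factor drops as $\tau$ passes $k^{1/2},k^{2/3},k^{3/4},\dots$, and it vanishes in the linear regime. Two gaps remain: the factor $(1+q)/(1-c)$ between Theorems 1 and 2, and the exact randomized constant in Theorem 3.

## References

[1] I. Bogunovic, J. Zhao, V. Cevher. Robust maximization of non-submodular objectives. AISTATS, 2018.

[2] A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. JMLR, 2008.

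[3] J. B. Orlin, A. S. Schulz, R. Udwani. Robust monotone submodular function maximization. IPCO, 2016.

[4] I. Bogunovic, S. Mitrović, J. Scarlett, V. Cevher. Robust submodular maximization: A non-uniform partitioning approach. ICML, 2017.

[5] V. Tzoumas, K. Gatsis, A. Jadbabaie, G. J. Pappas. Resilient monotone submodular function maximization. CDC, 2017.

[6] V. Tzoumas, A. Jadbabaie, G. J. Pappas. Resilient non-submodular maximization over matroid constraints. arXiv:1804.01013.

[7] A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.

[8] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. ICML, 2019.

[9] M. Feldman, J. Ward. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008.

[10] E. Kazemi, M. Zadimoghaddam, A. Karbasi. Deletion-robust submodular maximization at scale. arXiv:1711.07112.

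[11] N. Buchbinder, M. Feldman. Deterministic algorithms for submodular maximization problems. SODA, 2016.

[12] G. L. Nemhauser, L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.

[13] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res., 2017.

[14] Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[15] E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. Ann. Statist., 2018.

[16] R. Khanna, E. R. Elenberg, A. G. Dimakis, S. Negahban, J. Ghosh. Scalable greedy feature selection via weak submodularity. AISTATS, 2017.

# Appendix

## A Organization of the Appendix

- Appendix B: proof of Theorem 2.
- Appendix C: proof of Theorem 3(b) and (c).
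- Appendix D: proof of Corollary 1.

The constructions combine two established devices: hiding a valuable set [8, 12, 13] and hiding a set of low value [14]. All statements below are for sufficiently large $k$.

## B Proof of Theorem 2

Let $n=\lceil k^{3/2}\rceil$, $L=k^{7/8}$ and $p=\rho/(1+\rho)$. Give each item an independent type, which determines two weights:

| Type | Probability | $w$ | $w'$ |
|---|---|---|---|
| 0 | $1-p$ | $\rho$ | $\rho$ |
| 1 | $p-2k/n$ | $1/\rho$ | $1$ |
| 2 | $2k/n$ | $1/\rho$ | $1/\rho$ |

Extend the weights additively to sets, and define
$$f(X)=\max\big\{\min\{|X|,\,w(X)+L\},\ w'(X)-L\big\}.$$
In each of the three constituent functions, an item's marginal value lies in $[\rho,1]$ if it has type 0, and in $[1,1/\rho]$ otherwise. Pointwise minima and maxima preserve these ranges. So $f$ is monotone with inverse curvature at most $1-\rho$, and $f(\emptyset)=0$.

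We have $\mathbb Ew(e)=1$ and $\mathbb Ew'(e)=2p+o(1)<1$. By Hoeffding's inequality, each fixed $X$ has $f(X)=|X|$ except with probability at most $2e^{-2\rho^2L^2/n}=e^{-\Omega(k^{1/4})}$.

Fix the algorithm's coins and run it on $X\mapsto|X|$. As $\mathrm{val}$ is monotone, we may assume that it always outputs $k$ items. Call the output $S$. With probability $1-o(1)$ over the types, all of the following hold:

- Every query has the same answer under $f$, so the output on $f$ is also $S$.
- The set $S$ has $pk+o(k)$ items of nonzero type.
- At least $k$ items have type 2.

Delete from $S$ the $\tau$ items of largest $w$. The remaining weight is $k(1-c/\rho)+o(k)$ if $c\le p$, and $\rho(1-c)k+o(k)$ if $c\ge p$. Since $f\le w+L$, we get $\mathrm{val}(S)\le kq/\rho+o(k)$. On the other hand, $k$ items of type 2 show that $\mathrm{OPT}\ge m/\rho-L$.

The ratio $\mathrm{val}(S)/\mathrm{OPT}$ never exceeds 1. Its expectation over coins and types is therefore at most $q/(1-c)+o(1)$, and some fixed assignment of types satisfies the same bound. ∎

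## C Proof of Theorem 3(b) and (c)

### C.1 Construction

Fix $\varepsilon>0$, $\gamma'\in(\gamma,1)$, and $\kappa>0$ with $2\kappa+(d-1)(1-a)<1$. Put
$$L=\lceil k^\kappa\rceil,\qquad\delta=L^{-2},\qquad\Lambda=8k/\tau,\qquad x^*=u_d\Lambda^{d-1}/\delta.$$
Then $\delta L\to0$ and $x^*=o(k)$. In particular, $\Lambda/\delta=o(k)$ and $\delta\tau\to\infty$. All $o(1)$ terms below are uniform over the sets involved.

The two parts use different constants:
$$\text{(b)}\quad J=d-1,\quad M=\frac{u_d-u_{d-1}}{1-e^{-\gamma'}};\qquad\qquad\text{(c)}\quad J=d,\quad M=0.$$
Let $C=(1+u_J+M)/\theta$. This equals $u_d+\frac{u_{d+1}-u_d}{1-e^{-\gamma'}}$ in case (b), and $u_{d+1}$ in case (c). It suffices to bound the approximation ratio by $(1+2\varepsilon)/C+o(1)$, since $\varepsilon$ and $\gamma'-\gamma$ can be arbitrarily small.

**Scalar functions.** With $u_0=0$, define
$$h(x)=\min\Big\{u_J,\ \min_{0\le j<J}\big(u_j+\delta x\Lambda^{-j}\big)\Big\},$$
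$$\phi(y)=C\,\frac{\log(1+\delta y/16)}{\log(1+\delta\tau/16)},\qquad g(x)=1-(1-\gamma'/k)^x.$$
All three are concave and nondecreasing, and vanish at 0. Hence they are subadditive. The functions $h$ and $\phi$ are $\delta$-Lipschitz, and $g(x)\le x/k$ for integers $x\ge0$. Since $\delta\tau\to\infty$,
$$\phi(y)\le\delta y/16,\qquad\phi(y)\le\phi(y/16)+o(1).\tag{7}$$
We also have
$$h(x)\le1+\delta x/\Lambda,\qquad\theta h(x)\le1+h(x/\Lambda).\tag{8}$$
To see this, note that $h(x)\le u_j+\delta x\Lambda^{-j}$ for all $0\le j\le J$. Taking $j=1$ gives the first inequality. The second follows by checking each term of $h(x/\Lambda)$, using $1+u_j\ge\theta u_{j+1}$ and $1+u_J\ge\theta u_J$.

Finally, $x\ge x^*$ implies $h(x)=u_J$. In case (b), it also implies $h(x/\Lambda)=u_{d-1}$.

**The valuable set.** Let $V$ be the disjoint union of $H$ and $N$, where $|H|=2\tau$ and $|N|=k^4$. For a $k$-element set $T\subseteq N$, define
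$$g_T(X)=1-\omega\,(1-t/k),\quad\text{where}\quad t=\max\{|X\cap T|-L,0\},\quad\omega=(1-\gamma'/k)^{|X\cap N|-t}.$$
Both $\omega$ and $1-t/k$ are nonincreasing in $X$. An item of $N\setminus T$ has marginal value $\omega(1-t/k)\gamma'/k$. An item of $T$ has marginal value $\omega\gamma'/k$ if $|X\cap T|<L$, and $\omega/k$ otherwise. So $g_T$ has marginals in $[0,1/k]$ and inverse curvature at most $1-\gamma'$. Its submodularity ratio is therefore at least $\gamma'$.

Replacing $L$ by 0 changes $g_T$ by at most $2L/k$ and, by the same formulas, makes it submodular. Thus $g_T$ is subadditive up to an additive $o(1)$.

Put
$$F(X)=\phi(|X\cap H|)+h(|X\cap N|)+Mg(|X\cap N|),$$
and define $F_T$ in the same way, with $Mg_T(X)$ as the last term. Then $F_T$ is normalized, has marginals in $[0,2\delta]$ and submodularity ratio at least $\gamma'$, and is subadditive up to $o(1)$.

**The set of low value.** For $K\subseteq V$, let
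$$f_1(X)=F_T(X),\qquad f_2(X)=1+\varepsilon+2\delta|X\setminus K|,\qquad f_3(X)=\frac{1+\varepsilon+F_T(X\setminus K)}\theta.$$
Their minimum and soft minimum,
$$\hat f=\min_if_i,\qquad\tilde f=-\frac1L\log\sum_{i=1}^3e^{-Lf_i},$$
differ by at most $(\log3)/L$.

Exact oracle answers could reveal tiny differences between $\tilde f$ and $F$, so we remove them. Let $\zeta=k^{-5}$. Set $f^\circ(X)=F(X)$ if $|\tilde f(X)-F(X)|\le\zeta$, and $f^\circ(X)=\tilde f(X)$ otherwise. The hard instance is
$$f=f^\circ+\psi,\qquad\psi(X)=\frac{4\zeta}{1-\gamma}|X|+\varepsilon\,\mathbf 1[X\ne\emptyset].$$
Since $\zeta n=o(1)$,
$$f(X)=\hat f(X)+\varepsilon+o(1)\qquad\text{for }X\neq\emptyset.\tag{9}$$

### C.2 Parameters of the instance

**Lemma 4.** *For all $T$ and $K$, the function $f$ is normalized and monotone, with submodularity ratio at least $\gamma$ and bipartite subadditivity ratio at least $\theta$.*

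*Proof.* We have $|\tilde f(\emptyset)|\le2e^{-L}\le\zeta$, so $f(\emptyset)=0$. The function $\tilde f$ is monotone and $|f^\circ-\tilde f|\le\zeta$. Every marginal of $\psi$ exceeds $2\zeta$, so $f$ is monotone.

*Submodularity ratio.* Each $f_i$ satisfies the submodularity ratio inequality with $\gamma'$, and has marginals in $[0,2\delta/\theta]$. Fix disjoint $X,Y$ with $Y\ne\emptyset$. Let $\pi_i$ be probabilities proportional to $e^{-Lf_i(X)}$. Jensen's inequality gives
$$\tilde f(Y|X)=-\frac1L\log\sum_i\pi_ie^{-Lf_i(Y|X)}\le\sum_i\pi_if_i(Y|X).$$
For a single item, the inequalities $-\log z\ge1-z$ and $1-e^{-z}\ge z(1-z)$ give
$$\tilde f(e|X)\ge\frac1L\sum_i\pi_i\big(1-e^{-Lf_i(e|X)}\big)\ge\Big(1-\frac2{\theta L}\Big)\sum_i\pi_if_i(e|X).$$
So $\tilde f$ has ratio at least $(1-\frac2{\theta L})\gamma'\ge\gamma$. It follows that
$$\sum_{e\in Y}f^\circ(e|X)-\gamma f^\circ(Y|X)\ge-4\zeta|Y|.$$
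The same expression for $\psi$ is at least $4\zeta|Y|$. Adding the two proves the claim.

*Bipartite subadditivity.* Let $X,Y$ be disjoint and nonempty. If $f_1$ attains the minimum at both sets, then
$$\hat f(X)+\hat f(Y)\ge f_1(X\cup Y)-o(1).$$
Otherwise, say that $f_2$ or $f_3$ attains it at $X$. Since $F_T(Z)\le2\delta|Z|$ for all $Z$, we have $\hat f(X)\ge1+\varepsilon+F_T(X\setminus K)$ and $\hat f(Y)\ge F_T(Y\setminus K)$. Therefore
$$\hat f(X)+\hat f(Y)\ge\theta f_3(X\cup Y)-o(1).$$
In both cases $\hat f(X)+\hat f(Y)\ge\theta\hat f(X\cup Y)-o(1)$. By (9),
$$f(X)+f(Y)-\theta f(X\cup Y)\ge\varepsilon-o(1)>0.\qquad∎$$

### C.3 Typical queries reveal nothing

In case (b), assume from now on that $|K\cap N|\le k$. For $X\subseteq V$, write
$$x=|X\cap N|,\quad y=|X\cap H|,\quad x'=|(X\cap N)\setminus K|,\quad y'=|(X\cap H)\setminus K|.$$
Call $X$ *typical* if
$$x'\ge x/\Lambda-L,\qquad y'\ge y/16-L,\tag{10}$$
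and, in case (b), either $|X\cap T|\le L$ or $x\ge k^2$.

**Lemma 5.** *If $X$ is typical, then $f(X)=F(X)+\psi(X)$.*

*Proof.* First, $F_T$ and $F$ agree up to $e^{-\Omega(k)}$ at both $X$ and $X\setminus K$. They agree exactly if $M=0$ or $|X\cap T|\le L$. Otherwise $x\ge k^2$, and at both sets the values of $g_T$ and $g$ lie in $[1-e^{-\gamma'(k-2)},1]$.

Next, (7), (8), (10) and $M/k\le\delta/\Lambda$ give
$$F(X)\le\frac{\delta y}{16}+1+\frac{2\delta x}\Lambda\le1+2\delta|X\setminus K|+o(1).\tag{11}$$

We also claim that
$$\theta\big(h(x)+Mg(x-x')\big)\le1+h(x/\Lambda)+o(1).$$
If $M=0$ or $x\le x^*$, then $Mg(x-x')=o(1)$ and the claim follows from (8). Otherwise we are in case (b), with $x-x'\le k$ and $h(x/\Lambda)=u_{d-1}$. The left side is then at most
$$\theta\big(u_{d-1}+Mg(k)\big)=\theta u_d+o(1)=1+u_{d-1}+o(1),$$
as claimed.

By (7), (10) and the Lipschitz bounds, $h(x/\Lambda)\le h(x')+o(1)$ and $\phi(y)\le\phi(y')+o(1)$. Together with $g(x)\le g(x')+g(x-x')$, the claim yields
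$$\theta F(X)\le1+F(X\setminus K)+o(1).\tag{12}$$

Inequalities (11) and (12) show that $f_2(X)$ and $f_3(X)$ are at least $f_1(X)+\varepsilon/2$. Hence
$$|\tilde f(X)-F(X)|\le2e^{-\varepsilon L/2}+e^{-\Omega(k)}\le\zeta,$$
and so $f^\circ(X)=F(X)$. ∎

### C.4 Completing the proof

Fix the algorithm's coins, if any. Run it on $F+\psi$, which is normalized, monotone and submodular, and depends on neither $T$ nor $K$. Let $S$ be the output.

Draw a set $D$ by including each item of $N$ with probability $2/\Lambda$ and each item of $H$ with probability $1/8$, independently. Then choose the hidden sets as follows.

- In case (b), let $K=(S\cup H)\setminus D$, so that $|K\cap N|\le k$. Let $T$ be a uniformly random $k$-subset of $N\setminus S$.
- In case (c), let $K=V\setminus D$. Let $T$ be any $k$-subset of $N\cap D$, which exists with probability $1-o(1)$. Since $M=0$, the function $f$ depends only on $D$ and is independent of the coins.

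In both cases, $K$ is disjoint from $D$ and from $T$, and $S\setminus D\subseteq K$.

*The algorithm outputs $S$ on $f$.* A binomial variable of mean $\mu$ falls below $\mu/2-L$ with probability at most $e^{-L/4}$. Indeed, the event is impossible if $\mu\le2L$, and otherwise Chernoff's bound $e^{-\mu/8}$ applies. So a fixed query violates (10) with probability at most $2e^{-L/4}$. In case (b), a fixed query with $x<k^2$ has $|X\cap T|>L$ with probability at most
$$\binom xL\Big(\frac k{k^4-k}\Big)^L\le(2/k)^L.$$
With probability $1-o(1)$, all of the polynomially many queries are therefore typical. By Lemma 5, the algorithm then behaves identically on $f$.

*The output has low value.* We have $\mathbb E|S\cap D|\le2k/\Lambda+2\tau/8=\tau/2$. By Chebyshev's inequality, $|S\cap D|\le\tau$ with probability $1-o(1)$. In that event, (9) and the definition of $f_2$ give
$$\mathrm{val}(S)\le f(S\setminus D)\le1+2\varepsilon+o(1).$$

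*The optimum has high value.* Select $H$ together with $k-2\tau$ items of $T$. Any set $X$ left after at most $\tau$ deletions has $|X\cap H|\ge\tau$ and $|X\cap T|\ge k-3\tau\ge x^*$. Thus
$$f_1(X)\ge\phi(\tau)=C,\qquad f_2(X)\ge2\delta(k-3\tau)\ge C,$$
$$f_3(X)\ge\frac1\theta\Big(1+u_J+M\,\frac{k-3\tau-L}k\Big)=C-o(1).$$
By (9), $\mathrm{OPT}\ge C-o(1)$.

With probability $1-o(1)$, the ratio is therefore at most $(1+2\varepsilon)/C+o(1)$. In case (b), fix any such outcome. In case (c), the ratio never exceeds 1, so averaging over the coins gives a fixed $D$ for which the same bound holds in expectation. ∎

## D Proof of Corollary 1

Suppose that an algorithm achieves a factor $r>0$. Choose $d\ge2$ with $1/(d+1)<r$, and choose $a$ as in Theorem 3. Put $\tau'=\lceil m^a\rceil$, $k'=m+\tau'$ and $z=\tau-\tau'$. For large $k$ we have $z\ge0$, $k=k'+z$ and $\tau'=(k')^{a+o(1)}$.

Given an instance $f$ with parameters $(k',\tau')$, add a set $Z$ of $z$ new items and define
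$$f^+(X)=f(X\cap V)+f(V)\,|X\cap Z|.$$
Adding this modular term preserves the bounds on $\gamma$ and $\theta$.

The optimum of $f^+$ for $(k,\tau)$ is at least that of $f$ for $(k',\tau')$. To see this, add $Z$ to an optimal set for $f$. After $\tau$ deletions, either an item of $Z$ survives or at most $\tau'$ of the original items were deleted.

Run the algorithm on $f^+$ and pad its output to a set $S^+$ of size $k$. Remove $z$ items, including all of $S^+\cap Z$. This leaves a set $S\subseteq V$ of size $k'$. Its robust value under $\tau'$ deletions is at least that of $S^+$ under $\tau$ deletions.

We have thus obtained the factor $r$ for $(k',\tau')$. Since $u_{d+1}=d+1$ when $\theta=1$, this contradicts Theorem 3(c). ∎
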